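# Error bounds with optimal exponent for a portfolio optimization problem under liquidity risk and costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the portfolio problem of Ly Vath, Mnif and Pham, with price impact, a fixed cost, a solvency constraint and zero interest rate. Gaigi, Ly Vath, Mnif and Toumi stated a convergence theorem for a quantization scheme, without a rate and with exponentially many quantization points. We prove an error bound for a variant of their scheme, with no relation imposed between the discretization parameters. With two quantization points and suitable grids, the error for a time step $h$ is at most $h^{1/2-o(1)}$. The bound is uniform on bounded sets on which the price, the liquidation value and the time to maturity stay away from zero. An example shows that the exponent $1/2$ is optimal for this scheme. We also show that the value function can jump inside the solvency region, so that the earlier convergence statement needs a correction. The proof rests on an almost Lipschitz estimate of the value as a function of the fixed cost.

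**Keywords:** Impulse control, State constraint, Discontinuous value function, Quantization, Rate of convergence.

**JEL Classification:** G11, C63.

**MSC Classification (2020):** 93E20, 91G60, 49N25, 91G10.

## 1 Introduction

We study the numerical solution of the portfolio problem of Ly Vath, Mnif and Pham (2007). A large investor pays a fixed fee for each order, and each order shifts the stock price permanently. He must remain solvent and is rewarded by the utility of his final liquidation value.

Gaigi, Ly Vath, Mnif and Toumi (2016), cited below as GLMT, approximate the value function $v$, at zero interest rate, by iterated optimal stopping and functional quantization. Their Theorem 5.1 asserts convergence at every point of the solvency region before maturity. It gives no error bound, and its consistency step takes $N=\exp(h^{-q})$ quantization points, $q>2$, for a time step $h$. The proof follows Barles and Souganidis (1991) and relies on a comparison principle.

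Several general results on such schemes are available. Azimzadeh, Bayraktar and Labahn (2018) prove convergence of monotone schemes for impulse control, given a comparison principle. Bonnans, Maroso and Zidani (2007) and Reisinger and Zhang (2020) obtain error estimates for equations on the whole space with Lipschitz solutions. Gassiat, Kharroubi and Pham (2012) obtain a time discretization error of order nearly $1/2$ for optimal switching without state constraints.

These results do not cover the present problem, because $v$ is in general discontinuous at interior points of the solvency region (Proposition 2.1). This contradicts the continuity theorem quoted by GLMT, and it excludes their convergence statement at those points for any scheme. Possible discontinuities in fixed-cost models without price impact are already taken into account by Altarovici, Reppen and Soner (2017) and, along the coordinate axes, by Belak, Mich and Seifried (2022). We know of no earlier convergence rate for the present model.

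Our scheme keeps the iterative structure of GLMT. It differs in using the unaffected price as a coordinate, rounding cash downwards, placing no order at maturity, and assigning the value zero outside the computational domain. Let $\Delta$ be the mesh for cash and shares, $\chi$ the variance defect of the quantizer, $n$ the number of iterations and $R$ the size of the domain. At zero interest rate, Theorem 5.1 gives, for small $\eta$,
$$
|v^{h,n}-v|\le \eta\, e^{C\sqrt{\log(1/\eta)}}+Ce^{-c\log^2(n\wedge R)},\qquad \eta=\sqrt h+\Delta+\chi .
$$
This holds uniformly on bounded sets on which the price, the liquidation value and the time to maturity stay away from zero. These sets may contain discontinuities of $v$. Two quantization points suffice, and an accuracy $\varepsilon$ is reached in $\varepsilon^{-6-o(1)}$ operations. The exponent $1/2$ in $h$ is optimal. We do not know whether the factor $e^{C\sqrt{\log(1/\eta)}}$ can be removed.

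We pass between discrete and continuous time by Skorokhod embedding, as Lamberton and Rogers (2000) and Kifer (2006) do for stopping problems and Dolinsky and Kifer (2016) do for hedging with transaction costs. All discretization errors are then absorbed in a small change of the fixed cost. The main new step, Theorem 3.1, shows that this change has little effect on the value, although it moves the state constraint.

Section 2 describes the model and its discontinuities. Section 3 treats the dependence on the fixed cost. The scheme is defined in Section 4 and analysed in Section 5. Section 6 gives the lower bound.

## 2 Problem formulation

### 2.1 The model

Fix $T,k,\lambda,\sigma>0$ and $b\in\mathbb R$. The interest rate is zero, as in the numerical part of GLMT. All filtrations satisfy the usual conditions, and Brownian motions are extended beyond $T$ by enlarging the space if necessary.

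The investor holds cash $X$ and $Y$ shares. Between orders the price follows $dP=P(b\,du+\sigma\,dW)$. An order for $\zeta$ shares takes $(x,y,p)$ to $(x-\zeta pe^{\lambda\zeta}-k,\ y+\zeta,\ pe^{\lambda\zeta})$.

The process $S=Pe^{-\lambda Y}$ is not affected by orders. Counting time from the initial date,
$$S_u=s\exp(\mu u+\sigma W_u),\qquad \mu=b-\sigma^2/2 .$$
We use the state $z=(x,y,s)$ and describe an order by its *target* $y'=y+\zeta$. It changes the cash to $x+s\,q(y,y')-k$, where $q(y,y')=(y-y')e^{\lambda y'}$. The convex function $f(y)=(e^{\lambda y}-1)/\lambda$ satisfies
$$f(y)\ge y,\qquad q(y,y')\le f(y)-f(y').\tag{2.1}$$

The liquidation value is
$$L(z)=\max(x+ys-k,\ x)\ \text{ if } y\ge0,\qquad L(z)=x+ys-k\ \text{ if } y<0 .$$
Put $\mathcal S=\{L>0\}$ and $\bar{\mathcal S}=\{L\ge0\}$. An admissible strategy places orders at a nondecreasing sequence of stopping times in $[t,T)$. It keeps the state $Z$ in $\bar{\mathcal S}$ at all times and after each order. The value function is
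$$v(t,z)=\sup\mathbb E\,U(L(Z_T)).$$
Throughout, $U:\mathbb R_+\to\mathbb R_+$ is nondecreasing and concave, with $U(0)=0$. We write $v^\kappa$ for the value when $k$ is replaced everywhere by $\kappa$.

Let $\mathcal Q=[0,\infty)^2$. A portfolio $(x,y)$ is *$\kappa$-solvent at $s$* if
$$(x,y)\in\mathcal Q\quad\text{or}\quad x+ys\ge\kappa .$$
For $\kappa=k$ this means $z\in\bar{\mathcal S}$. Solvency is preserved when $x$ or $y$ increases, and it implies $x+ys\ge0$. A solvent portfolio outside $\mathcal Q$ is brought into $\mathcal Q$ by the order with target $0$.

For $0<a\le\min(1,k/4)$ define
$$\mathcal B_a=\{z:\ |x|,|y|,s,1/s\le 1/a\},\qquad \mathcal K_a=\{z\in\mathcal B_a:\ L(z)\ge a\}.$$
The sets $\mathcal K_a$ increase to $\mathcal S$ as $a\downarrow0$. Positive constants $C,c$, and the thresholds implicit in the word "small", depend only on $a$ and on the data of the model.

### 2.2 A family of auxiliary problems

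Fix a horizon $H\in(0,T]$, a state $z$ and a cost $\kappa\in[k/2,2k]$. A *plan* is defined on any filtered space carrying a Brownian motion. It consists of stopping times $\tau_1\le\tau_2\le\cdots$ with values in $[0,H]\cup\{\infty\}$ and of $\mathcal F_{\tau_i}$-measurable targets $y_i$. Set $\tau_0=0$, $(x_0,y_0)=(x,y)$ and
$$q_i=q(y_{i-1},y_i),\qquad x_i=x_{i-1}+S_{\tau_i}q_i-\kappa .$$
Let $\nu$ be the number of orders. The plan *succeeds* if the following three conditions hold:

- $\nu<\infty$;
- for $0\le i\le\nu$, the portfolio $(x_i,y_i)$ is $\kappa$-solvent at $S_u$ for all $u\in[\tau_i,\tau_{i+1}\wedge H]$;
- $(x_\nu,y_\nu)\in\mathcal Q$.

Its *gain* $G$ is $x_\nu$ on success and $0$ otherwise. Let $V^\kappa(H,z)$ be the supremum of $\mathbb E\,U(G)$ over all plans. It is nonincreasing in $\kappa$.

The *size* of a plan is
$$\Lambda=\sup_{u\le T+1}\max(S_u,1/S_u)\ \vee\ \sup_i\max\big(i,|x_i|,|y_i|,e^{\lambda y_i}\big),$$
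where $i$ runs over the solvent portfolios reached before solvency is first lost. The quantities $x+se^{\lambda y}/\lambda$ and $x+sf(y)$ used in the next two proofs come from Ly Vath, Mnif and Pham (2007).

**Lemma 2.1** *For every plan starting in $\mathcal B_a$,*
$$\mathbb P(\Lambda>r)\le Ce^{-c\log^2r},\qquad r\ge1.\tag{2.2}$$
*Consequently, for every event $E$,*
$$\mathbb E[U(G)\mathbf 1_E]\le C\,\mathbb P(E)^{1/2}.\tag{2.3}$$

**Proof.** Let $A=X+Se^{\lambda Y}/\lambda$. While the plan is solvent, $X+YS\ge0$ and $\lambda Y\le e^{\lambda Y}/2$ give $A\ge Se^{\lambda Y}/(2\lambda)$. Thus $\pi=Se^{\lambda Y}/(\lambda A)$ lies in $(0,2]$. Set $\pi=0$ after $H$, and after solvency is lost or the orders accumulate. Let
$$d\Pi=\Pi\,\pi\,(b\,du+\sigma\,dW),\qquad \Pi_0=1.$$
For $p\ge1$, the process $\Pi_u^pe^{-Cp^2u}$ is a supermartingale. Hence $\Pi^*=\sup\Pi$ satisfies $\mathbb P(\Pi^*>r)\le e^{Cp^2T}r^{-p}$. Optimizing in $p$ gives a tail of the form (2.2). The suprema of $S$ and $1/S$ have such tails too.

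The ratio $A/\Pi$ is constant between orders. By (2.1), each order lowers $A$ by at least $\kappa$. Therefore $A\le A_0\Pi^*$ and $i\kappa\le A_0\Pi^*$. Moreover $|X|\le A$, $e^{\lambda Y}\le2\lambda A/S$ and $-Y\le A/S$. This proves (2.2). Since $U(G)\le C\Lambda$, (2.3) follows from the Cauchy–Schwarz inequality. □

In particular, admissible strategies place finitely many orders. For a $\kappa$-solvent $z$, appending the final liquidation when it is needed or profitable gives
$$v^\kappa(t,z)\le V^\kappa(T-t,z).\tag{2.4}$$
Conversely, a plan in the investor's filtration that places no order at $H=T-t$ satisfies
$$\mathbb E\,U(G)\le v^\kappa(t,z).\tag{2.5}$$
To see this, follow the plan until solvency is about to be lost, through an order or through the price. The last solvent portfolio is still solvent at that time, by continuity of $S$. If that time is before $H$, bring the portfolio into $\mathcal Q$ and stop trading. The resulting strategy is admissible and has $L(Z_T)\ge G$.

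We shall use the cut-off
$$K(\varepsilon)=\exp\big(C_0\sqrt{\log(1/\varepsilon)}\big).$$
The constant $C_0$ is so large that the bound (2.2), and its discrete version in Proposition 5.1, are at most $C\varepsilon^2$ at $r=K(\varepsilon)$. As $\varepsilon\to0$ we have $K\to\infty$, $e^{-cK}=o(\varepsilon^2)$, and $K^j\varepsilon\to0$ for every $j$.

### 2.3 Discontinuities of the value function

**Proposition 2.1** *Assume also that $U$ is strictly increasing and that $U(w)\le Cw^\gamma$ for some $\gamma\in(0,1)$. For every $t<T$, the function $v(t,\cdot)$ is discontinuous at some interior points of $\mathcal S$ with $y=0$, and at some with $x=0$.*

**Proof.** Take $z\in\bar{\mathcal S}$ with $(x,y)\notin\mathcal Q$, and an admissible strategy. Let $M=x+sf(y)+\int f(Y)\,dS$. By (2.1), $M$ exceeds $X+Sf(Y)$ by at least $k$ times the number of orders placed, and $X+Sf(Y)\ge L(Z)\ge0$.

Hence $L(Z_T)\le M_T-k$ if an order is placed. The same holds if none is placed, because then $L(Z_T)=x+yS_T-k$. Under the equivalent measure making $S$ a martingale, $M$ is a nonnegative local martingale. Hölder's inequality gives
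$$v(t,z)\le C\,(x+sf(y)-k)^\gamma ,\tag{2.6}$$
with $C$ independent of $z$.

For $x>k$, doing nothing gives $v(t,x,0,s)\ge U(k)$. By (2.6), $\limsup_{y\uparrow0}v(t,x,y,s)\le C(x-k)^\gamma$, which is smaller when $x$ is close to $k$.

For $ys>k$, doing nothing gives
$$v(t,0,y,s)\ge\mathbb E\,U\big(k(e^{\mu(T-t)+\sigma W_{T-t}}-1)^+\big)>0 .$$
By (2.6), $\limsup_{x\uparrow0}v(t,x,y,s)\le C(sf(y)-k)^\gamma$, which is smaller when $y$ is small and $ys$ is close to $k$. In both cases $x+ys>k$, so the point is interior. □

**Remark 2.1** Theorem 5.1 of GLMT takes a joint limit, in which the meshes tend to zero and the grid node tends to $(t,z)$. A function that is such a limit at every point of an open set is continuous there, by a diagonal argument. So that theorem, and the continuity assertion in their Theorem 2.1, cannot hold as stated. Corollary 5.1 gives a valid replacement for our scheme.

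## 3 Dependence on the fixed cost

We first show that, when several orders are executed at one price, only the two end points need to be checked for solvency.

**Lemma 3.1** *Let $(x_0,y_0)$ be $\kappa$-solvent at $s$, and let $y_1,\dots,y_i$ be targets. Among the subsequences that keep the last target, choose one whose execution at price $s$ and cost $\kappa$ leaves the most cash. If its final portfolio is solvent, then so are all its intermediate portfolios.*

**Proof.** Deleting an intermediate target $y_j$ from a sequence changes the final cash by
$$\kappa-s(y_{j-1}-y_j)(e^{\lambda y_j}-e^{\lambda y_{j+1}}).\tag{3.1}$$
Relabel the best subsequence as $y_1,\dots,y_i$, and assume $i\ge2$. Then (3.1) is nonpositive for $0<j<i$, so $y_0,\dots,y_i$ is strictly monotone. The numbers $w_j=x_j+y_js$ satisfy
$$w_j-w_{j-1}=s(y_{j-1}-y_j)(e^{\lambda y_j}-1)-\kappa .$$

Call an intermediate index $j$ *inward* if $y_{j+1}$ lies strictly between $y_j$ and $0$. By monotonicity, the inward indices form an initial segment. For such $j$, the sign of (3.1) gives $w_j\ge w_{j-1}$. If $y_j>0$ it also gives $x_j\ge x_{j-1}$, while if $y_j<0$ then $y_{j-1}<0$. So solvency passes from $j-1$ to $j$.

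If $j$ is not inward, then $(y_j-y_{j+1})y_{j+1}\le0$, so $w_j\ge w_{j+1}+\kappa$. Solvency of portfolio $j+1$ implies $w_{j+1}\ge0$. So solvency passes from $j+1$ to $j$. □

**Theorem 3.1** *For small $\varepsilon>0$, all $H\in(0,T]$ and all $z\in\mathcal K_a$,*
$$0\le V^{k-\varepsilon}(H,z)-V^{k+\varepsilon}(H,z)\le K(\varepsilon)^{18}\,\varepsilon .$$

The proof imitates a plan with the lower cost, and finances all later extra fees by obtaining a slightly better price at the start. Away from the boundary of the solvency region, we wait for that price. Near the boundary waiting is unsafe, and a change of measure supplies it.

**Proof.** Put $\kappa=k-\varepsilon$, $\kappa'=k+\varepsilon$, $K=K(\varepsilon)$ and
$$\delta=K^2\varepsilon,\qquad d=K^{-4},\qquad u_0=K^{-11}.$$
Fix a plan with cost $\kappa$, called the *leader*. We construct a plan with cost $\kappa'$, called the *follower*, whose cash and gain carry primes. To *copy* an order means to place an order with the same target at the same time.

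**Step 1. The follower's price.** If $y\ge0$, set
$$g_u=\min(u/u_0,1),\qquad S'_u=(1+\delta g_u)S_u .$$
If $y<0$, set
$$g_u=\min\big(u/u_0,\ 1,\ (1-(u-\tau_1)/u_0)^+\big),\qquad S'_u=(1-\delta g_u)S_u .$$
The process $W'=W+\sigma^{-1}\log(S'/S)$ has an adapted drift whose squared integral is at most $C\delta^2/u_0$. By Girsanov's theorem, $W'$ is a Brownian motion under an equivalent probability $\mathbb P'$ with $\mathbb E|d\mathbb P'/d\mathbb P-1|\le C\delta u_0^{-1/2}$. Under $\mathbb P'$, the process $S'$ is a price process starting at $s$. Hence any follower trading at $S'$ satisfies
$$\mathbb E\,U(G'\wedge K)\le V^{\kappa'}(H,z)+CK^9\varepsilon .\tag{3.2}$$

Write $s_1=S_{\tau_1}$. Let $\Omega_0$ be the event on which the leader has size at most $K$ and
$$|S_u-s|\le d\ \text{ on }[0,u_0],\qquad |S_u-s_1|\le d\ \text{ on }[\tau_1,\tau_1+u_0]\ \text{ if }\tau_1<\infty .$$
While $S\le K$, a move of size $d$ requires a move of $K^{-5}$ in $\log S$. Within time $u_0$ this has probability at most $Ce^{-cK}$. So $\mathbb P(\Omega_0^c)\le C\varepsilon^2$.

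The follower's rules below are adapted; he stops trading if an instruction is undefined. Steps 2 to 5 analyse them on $\Omega_0$, assuming that the leader succeeds. There we have $\nu\le K$, $|q_i|\le2K^2$ and $|S'-S|\le K\delta$. Put $\ell(\cdot)=L(x,y,\cdot)$. This function is $|y|$-Lipschitz, and $\ell(s)\ge a$.

**Step 2. Before the first order.** The follower waits until $\tau_1$. If $(x,y)\in\mathcal Q$, he is solvent.

Otherwise $x+ys\ge k+a$, and
$$x+yS'_u=x+yS_u+\delta g_u|y|S_u .$$
He is solvent whenever $x+yS_u\ge k+a/2$. If this inequality fails, then $|y||S_u-s|>a/2$, so $u>u_0$ and $g_u=1$. We then also have $|y|S_u\ge a/2$: for $y<0$ because $S_u>s$, and for $y\ge0$ because $x<0$ and the leader is solvent. Hence $x+yS'_u\ge\kappa+\delta a/2\ge\kappa'$.

If $\tau_1=\infty$, then $G'=G$. From now on $\tau_1<\infty$. Note that $\ell(s_1)<a/2$ forces $\tau_1>u_0$, and hence $g_{\tau_1}=1$.

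**Step 3. The case $\ell(s_1)<a/2$, $y\ge0$.** The follower copies every order. From $\tau_1$ on, $S'=(1+\delta)S$. Also $x\le\ell(s_1)\le k/8$. For $i\ge1$,
$$x'_i-(1+\delta)x_i=-\delta x+i\big((1+\delta)\kappa-\kappa'\big)\ge-\delta k/8+\delta k/2\ge0 .$$
Since $(1+\delta)\kappa\ge\kappa'$, both forms of solvency pass to the follower, and $G'\ge G$.

**Step 4. The case $\ell(s_1)<a/2$, $y<0$.** The follower again copies every order. Here $|y|s_1\ge a/2$ and $x+ys_1<k+a/2$. Let
$$B_j=-\sum_{l\le j}S_{\tau_l}q_l=x-x_j-j\kappa,\qquad \beta=\tfrac a4e^{-\lambda/a}.$$
We claim that, for $j\ge1$ and $\tau_j,u\in[\tau_1,\tau_1+u_0]$,
$$B_j\ge\beta,\qquad B_j-y_jS_u\ge\beta .\tag{3.3}$$
By (2.1) and $2K^3d=2/K$,
$$B_j\ge s_1\big(f(y_j)-f(y)\big)-2/K .\tag{3.4}$$
Since $f(y_j)\ge y_j$ and $s_1|f(y)|\ge e^{-\lambda/a}s_1|y|\ge2\beta$, we get $B_j-y_jS_u\ge2\beta-3/K\ge\beta$. This also proves the first inequality when $y_j\ge0$.

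If $y_j<0$, the leader's solvency at $\tau_j$ gives
$$(y_j-y)s_1\ge B_j+2\kappa-k-a/2-Kd\ge B_j+k/2 .\tag{3.5}$$
On $(-\infty,0]$ we have $0<f'\le1$. So if $y_j\le y$, then (3.4) gives $B_j\ge(y_j-y)s_1-2/K$, contradicting (3.5). Thus $y_j>y$ and $B_j\ge-2/K$, and (3.5) gives $(y_j-y)s_1\ge a$. Now (3.4) yields $B_j\ge ae^{-\lambda/a}-2/K\ge\beta$. This proves (3.3).

For $i\ge1$ and $u\in[\tau_i,\tau_{i+1}\wedge H]$, summation by parts gives
$$x'_i-x_i+2i\varepsilon=\delta\Big[\sum_{j=1}^{i-1}(g_{\tau_j}-g_{\tau_{j+1}})B_j+(g_{\tau_i}-g_u)B_i+g_uB_i\Big].$$
The weights are nonnegative and sum to one. A weight vanishes unless the corresponding $\tau_j$, or $u$ for the last weight, is less than $\tau_1+u_0$. Also $y_iS'_u=y_iS_u-\delta g_uy_iS_u$. By (3.3), both
$$x_i'-x_i\qquad\text{and}\qquad (x'_i+y_iS'_u)-(x_i+y_iS_u)$$
are at least $\delta\beta-2K\varepsilon\ge2\varepsilon$. So the follower succeeds, and $G'\ge G$.

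**Step 5. The case $\ell(s_1)\ge a/2$.** Call the first order *small* if $|q_1|\le K^{-4}$. A small order has $y_1\le y+CK^{-4}$.

We begin with a reduction. If the first order is small and $y<0\le y_1$, the follower copies it. Since $x\ge k+a$ and $S'\le S$, both investors then hold portfolios in $\mathcal Q$ with cash at least $a/2$, and $x_1'\ge x_1-2\varepsilon$. If no order follows, then $G'\ge\max(G-2\varepsilon,a/4)$. Otherwise we regard $(x_1,y_1)$ as the initial portfolio and renumber the orders, redefining $s_1$ and $\ell$ but leaving $S'$ unchanged.

We may thus assume the following at $\tau_1$:

- the follower holds $(x',y)$ with $x'\ge x-2\varepsilon$ and $|y|\le1/a$;
- $\ell(s_1)\ge a/2$;
- if the first order is small and $y_1\ge0$, then $y\ge0$.

We use one observation repeatedly.

> **(C)** If at a time in $[\tau_i,\tau_{i+1}\wedge H]$ the follower holds $y_i$ shares and cash at least $x_i+K^5\delta$, then he is solvent. By copying the remaining orders he stays solvent and obtains $G'\ge G$.

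Indeed, these orders reduce his lead by at most $K(2K^3\delta+2\varepsilon)\le3K^4\delta$, and a lead of $K^2\delta+2\varepsilon$ ensures solvency.

*(a) The first order is small.* The follower skips it. Then $x'\ge x_1+3k/4$ and $y\ge y_1-CK^{-4}$. If $(x_1,y_1)\in\mathcal Q$, then $(x',y)\in\mathcal Q$. Otherwise $x'+yS'_u\ge x_1+y_1S_u+k/2\ge\kappa'$ up to $\tau_2\wedge H$.

If there is no second order, then $G'\ge G$. If there is one, he copies it. Since
$$q(y,y_2)-q(y_1,y_2)=(y-y_1)e^{\lambda y_2}\ge-CK^{-3},$$
his cash is then at least $x_2+k/2$, and (C) applies.

*(b) The first order is not small.* Let $\iota$ be the sign of $q_1$, and put
$$D_u=K^{10}\delta-\iota(S_u-s_1).$$
Call order $j$ a *reversal* if $\iota q_j\le0$. Let $\rho$ be the first time from $\tau_1$ on at which $D\in\{0,d\}$, or a reversal is placed, or $H$ is reached. The follower waits until $\rho$.

On $[\tau_1,\rho]$ we have $|S_u-s_1|\le d$, so $\ell(S'_u)\ge a/3$. Hence the follower is solvent. He can also *quit* with a gain of at least $a/4$, either by doing nothing more or by one order with target $0$.

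If a reversal is placed at $\rho$, let $i$ be the index of the first one. Otherwise let $i$ be the number of orders placed in $[\tau_1,\rho]$. Let $\tilde x$ be the follower's cash after executing, at price $S'_\rho$, the best subsequence of $y_1,\dots,y_i$ from Lemma 3.1. By that lemma, this execution respects solvency whenever $(\tilde x,y_i)$ is solvent.

Suppose that order $i$ is a reversal, so that $i\ge2$. Executing the whole sequence leaves cash at least
$$x_i-2K^3(d+K\delta)-2(K+1)\varepsilon\ge x_i-3/K .$$
By (3.1), deleting $y_{i-1}$ adds at least $\kappa'$. So $\tilde x\ge x_i+k/2$. The follower executes the best subsequence, and (C) applies.

Suppose that there is no reversal. Then $q_j=\iota|q_j|$ and $D_{\tau_j}\ge0$ for $j\le i$, and $|q_1|D_{\tau_1}\ge K^6\delta$. Therefore
$$\tilde x\ge x_i+\sum_{j\le i}|q_j|(D_{\tau_j}-D_\rho)-4K^4\delta\ge x_i+K^5\delta-2K^3D_\rho .$$
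There are three possibilities.

- If $D_\rho=0$, the follower executes the best subsequence, and (C) applies.
- If $D_\rho=d$, he quits. Here $G\le K=K^5D_\rho$.
- Otherwise $\rho=H$ and $i=\nu$, so $y_i\ge0$. He executes the best subsequence if $\tilde x\ge a/4$, and quits if not.

**Step 6. Conclusion.** Let $D^*=D_\rho$ if case (b) occurs and $s_1\ge1/K$, and let $D^*=0$ otherwise. We have shown that on $\Omega_0$ either $G'\ge G$ or
$$G'\ge\max\big(G-K^5D^*-2\varepsilon,\ a/4\big).$$
Since $U$ is Lipschitz on $[a/4,\infty)$ and $G\le K$,
$$U(G)\le U(G'\wedge K)+C(K^5D^*+\varepsilon)\quad\text{on }\Omega_0 .\tag{3.6}$$

To bound $\mathbb E D^*$, let $\varphi$ be the scale function of $S$, with $\varphi'(r)=r^{-2b/\sigma^2}$. On the $\mathcal F_{\tau_1}$-measurable event defining $D^*$, the process
$$\iota\big(\varphi(s_1+\iota K^{10}\delta)-\varphi(S_u)\big)/\varphi'(s_1),\qquad \tau_1\le u\le\rho,$$
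is a bounded martingale. It lies between $cD_u$ and $CD_u$, because $d\le s_1/2$. Optional stopping gives $\mathbb E D^*\le CK^{10}\delta$.

Combining (2.3), (3.2) and (3.6), we obtain $\mathbb E\,U(G)\le V^{\kappa'}(H,z)+CK^{17}\varepsilon$. The leader was arbitrary, and $C\le K$ for small $\varepsilon$. □

## 4 Approximation scheme and numerical algorithm

### 4.1 Quantization

A Brownian increment over a time step $h\in(0,1]$ is replaced by $\sqrt h\,\xi$. We assume that $\xi$ takes finitely many values and that
$$\mathbb E\,e^{r\xi}\le e^{r^2/2}\qquad\text{for all }r\in\mathbb R.\tag{4.1}$$
Then $\mathbb E\xi=0$ and $\chi:=1-\mathbb E\xi^2\ge0$. No constant below depends on $\xi$.

By Jensen's inequality, (4.1) holds for the conditional expectation of a standard normal variable given a finite partition. In that case $\chi$ is the mean square quantization error. Three choices are of interest.

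- The variable $\xi=\pm1$ with equal weights satisfies (4.1) and has $\chi=0$.
- The optimal $N$-point quantizer of the normal law has $\chi=O(N^{-2})$; see Graf and Luschgy (2000).
- GLMT use $\xi=W^N(h)/\sqrt h$, where $W^N$ is a Karhunen–Loève product quantizer on $[0,T]$. The coordinate errors are independent and centred, and the squared basis functions are at most $2/T$. Hence $\chi\le\frac2{Th}\mathbb E\|W-W^N\|^2_{L^2[0,T]}$. For optimal product quantizers this is $O(1/(h\log N))$, by Luschgy and Pagès (2002).

### 4.2 Numerical algorithm

Let $\mathbb T_h=\{T-jh:\ j=0,1,\dots\}\cap[0,T]$. Fix a mesh $\Delta>0$ and a radius $R\ge1$, and let $\lfloor\cdot\rfloor_\Delta$ denote rounding down to $\Delta\mathbb Z$. Define
$$\mathbb D=\{z\in\bar{\mathcal S}:\ |x|,|y|,s,1/s\le R\},$$
$$\mathcal E\phi(t,z)=\mathbb E\,\phi\big(t+h,\,x,\,y,\,se^{\mu h+\sigma\sqrt h\xi}\big),$$
$$\mathcal H\phi(t,z)=\max_{y'\in\Delta\mathbb Z,\ |y'|\le R}\phi\big(t,\ \lfloor(x+s\,q(y,y')-k)\wedge R\rfloor_\Delta,\ y',\ s\big).$$
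Set $v^{h,-1}=0$. For $n\ge0$, set $v^{h,n}=0$ outside $\mathbb D$, and on $\mathbb D$ let
$$v^{h,n}(T,z)=U(L(z)),\qquad v^{h,n}(t,z)=\max\big\{\mathcal Ev^{h,n}(t,z),\ \mathcal Hv^{h,n-1}(t,z)\big\},\quad t\in\mathbb T_h,\ t<T.\tag{4.2}$$
The initial portfolio need not lie on the grid, since the first order puts it there. We write $v^{h,n}_\kappa$ when $k$ is replaced everywhere by $\kappa$.

The scheme solves a discrete control problem. Let $m=(T-t)/h$ and
$$\hat S_j=s\exp\big(\mu jh+\sigma\sqrt h(\xi_1+\dots+\xi_j)\big).$$
Here the $\xi_j$ are copies of $\xi$, adapted to some filtration, each independent of the preceding $\sigma$-field. A *discrete strategy* places at most $n$ orders, as in $\mathcal H$, at steps $0,\dots,m-1$. Its gain $\hat G$ is the final liquidation value if all visited states lie in $\mathbb D$, and $0$ otherwise. Backward induction gives
$$v^{h,n}(t,z)=\max\mathbb E\,U(\hat G),\tag{4.3}$$
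whatever the filtration, and a feedback rule attains the maximum.

**Complexity of the algorithm.** Take $\xi=\pm1$ and a given initial price. The prices form a recombining lattice, with $O(1+h^{-1/2}\log R)$ nodes per date in the domain. There are $O((R/\Delta)^2)$ portfolios and $O(R/\Delta)$ targets. So for $\Delta=\sqrt h$ and $n,R=h^{-o(1)}$, the recursion takes $h^{-3-o(1)}$ arithmetic operations and function evaluations.

## 5 Convergence analysis

In this section
$$\eta=\sqrt h+\Delta+\chi,\qquad K=K(\eta),\qquad\varepsilon=K^8\eta .$$
The size $\hat\Lambda$ of a discrete strategy is defined like $\Lambda$, with the prices $\hat S_0,\dots,\hat S_m$.

**Proposition 5.1 (Stability)** *For discrete strategies starting in $\mathcal B_a$, with cost in $[k/2,2k]$, the bounds (2.2) and (2.3) hold for $\hat\Lambda$ and $\hat G$, uniformly in $h,\Delta,\xi,n,R$.*

**Proof.** Define $A$ and $\pi\in[0,2]$ as in Lemma 2.1. A price step with logarithm $\zeta=\mu h+\sigma\sqrt h\xi$ multiplies $A$ by
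$$1+\pi(e^\zeta-1)\le1+\tfrac\pi2(e^{2\zeta}-1).$$
Let $\Pi$ be the product of the factors on the right, which are positive. By convexity and (4.1), the conditional $p$-th moment of such a factor is at most $\max(1,\mathbb Ee^{2p\zeta})\le e^{Cp^2h}$, for $p\ge1$.

So $\max\Pi$ has a tail of the form (2.2), and by (4.1) so do $\max\hat S$ and $\max 1/\hat S$. The ratio $A/\Pi$ does not increase at price steps. Each order lowers $A$ by at least the cost, since rounding and capping only remove cash. The rest of the proof of Lemma 2.1 applies, with $\hat G\le\hat\Lambda+\hat\Lambda^2$. □

**Proposition 5.2 (Embedding)** *Let $\eta$ be small, $H=mh\in[a,T]$ and $s\in[a,1/a]$. Choose one of the two requirements*
$$\text{(i) }\ \theta_m<H,\qquad\qquad\text{(ii) }\ H<\theta_{m-1}\le\theta_m\le T+1 .$$
*There are stopping times $0=\theta_0\le\dots\le\theta_m$ of $W$, and copies $\xi_j$ of $\xi$ that are $\mathcal F_{\theta_j}$-measurable and independent of $\mathcal F_{\theta_{j-1}}$, with the following property. Outside an event of probability at most $C\eta^2$, the chosen requirement holds and*
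$$|\hat S_j-S_u|\le K^5\eta\qquad\text{for }0\le j\le m,\ \ \theta_{j-1}\le u\le\theta_{j+1},\tag{5.1}$$
*where $\theta_{-1}=0$ and $\theta_{m+1}=\theta_m$.*

**Proof.** By Chacon and Walsh (1976), a centred law with finite support is the law of a Brownian motion $B$ at a stopping time $\vartheta$ obtained from finitely many successive exits from bounded intervals. Apply this to $\xi$.

The stopped process is bounded, so $\mathbb E\vartheta=1-\chi$. Doob's inequality and (4.1) give
$$\mathbb P\big(\sup\nolimits_{u\le\vartheta}|B_u|>r\big)\le2e^{-r^2/2}.\tag{5.2}$$
Also $\mathbb P(\sup_{u\le r}|B_u|\le r^{1/4})\le Ce^{-c\sqrt r}$. Hence $\mathbb P(\vartheta>r)\le Ce^{-c\sqrt r}$, and $\|\vartheta\|_{L^p}\le Cp^2$ for $p\ge2$.

Take $\alpha=1+K^2\eta$ for (i) and $\alpha=1-K^2\eta$ for (ii). Repeat the embedding along the Brownian motion $B_u=\alpha h^{-1/2}W_{hu/\alpha^2}$. This gives independent pairs $(\vartheta_j,\xi_j)$ and times $\theta_j$ with
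$$\alpha^2\theta_j=h(\vartheta_1+\dots+\vartheta_j),\qquad \alpha W_{\theta_j}=\sqrt h(\xi_1+\dots+\xi_j).$$

By the Doob and Marcinkiewicz–Zygmund inequalities, the $L^p$ norm of $\max_{j\le m}|\sum_{l\le j}(\vartheta_l-\mathbb E\vartheta)|$ is at most $Cp^3\sqrt m$. Taking $p=\log(1/\eta)$, this maximum exceeds $K\sqrt m$ with probability at most $\eta^2$. Outside that event,
$$|\alpha^2\theta_j-jh|\le Kh\sqrt m+T\chi\le CK\eta,\qquad j\le m .$$
Since $H\ge a$, the chosen requirement follows, and $|\theta_j-jh|\le CK^2\eta$.

By (5.2), we have $\alpha|W_u-W_{\theta_{j-1}}|\le K\eta$ on every $[\theta_{j-1},\theta_j]$, except with probability $2m\exp(-K^2\eta^2/(2h))$. As $\eta^2/h\ge1$, this is at most $2T\eta^{-2}e^{-K^2/2}\le\eta^2$.

Finally, outside an event of probability $C\eta^2$, we have $1/K\le S\le K$ on $[0,T+1]$, and hence $|W|\le K$ there. For $j,u$ as in (5.1), it follows that
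$$|\log\hat S_j-\log S_u|\le|\mu||jh-u|+\sigma|\alpha W_{\theta_j}-W_u|\le CK^3\eta .$$
This gives (5.1). □

**Proposition 5.3 (Comparison)** *Let $\eta$ be small, $n,R\ge1$ and $|\kappa-k|\le a/2$. For $z\in\mathcal K_a$ and $t\in\mathbb T_h$ with $t\le T-a$,*
$$V^{\kappa+\varepsilon}(T-t,z)-C\eta-Ce^{-c\log^2(n\wedge R)}\ \le\ v^{h,n}_\kappa(t,z)\ \le\ v^{\kappa-\varepsilon}(t,z)+C\eta .$$

**Proof.** Write $H=T-t$.

**Step 1. Upper bound.** Use embedding (i) in the investor's filtration, and take an optimal discrete strategy. Define a plan with cost $\kappa-\varepsilon$ as follows. At $\theta_j$ it places the targets that the discrete strategy places at step $j$. At $\theta_m$ it places the target $0$, if the final discrete liquidation value is attained by closing the position. It places no order at or after $H$.

Suppose that (i) and (5.1) hold, that $\hat\Lambda\le K$, and that the discrete strategy stays in $\mathbb D$. The proceeds of corresponding orders differ by at most $2K^7\eta\le\varepsilon$. So the plan has the same shares and at least as much cash.

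Each discrete portfolio held at step $j$ is $\kappa$-solvent at $\hat S_j$. By (5.1) and $K^6\eta\le\varepsilon$, the plan's corresponding portfolio is $(\kappa-\varepsilon)$-solvent throughout $[\theta_j,\theta_{j+1}]$. After $\theta_m$ the plan is in $\mathcal Q$. Thus $G\ge\hat G$. The bound follows from (2.5), (4.3) and Proposition 5.1.

**Step 2. Lower bound.** Take any plan with cost $\kappa+\varepsilon$, and use embedding (ii) on its space. Execute its $i$-th order at the first step $j$ with $\theta_j\ge\tau_i$, with the target rounded up to $y'_i\in\Delta\mathbb Z$. Stop trading if the rules of the discrete problem do not allow this order. This defines a discrete strategy adapted to $(\mathcal F_{\theta_j})$.

Suppose that (ii) and (5.1) hold, that the plan succeeds, and that $\Lambda\le K\wedge\frac14(n\wedge R)$. Rounding the targets changes $q_i$ by at most $CK^2\Delta$. So the proceeds of an order, including the rounding of cash, change by at most
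$$2K^7\eta+CK^3\Delta+\Delta\le\varepsilon .$$
By induction, the discrete cash satisfies $x_i\le x'_i\le x_i+2i\varepsilon\le x_i+1$. None of the limits involving $n$ or $R$ is exceeded, and all orders are executed by step $m-1$.

If the $i$-th discrete portfolio is held at step $j$, then $[\theta_{j-1},\theta_j]$ meets $[\tau_i,\tau_{i+1}]$, say at $u$. Either $(x_i,y_i)\in\mathcal Q$, and then $(x_i',y_i')\in\mathcal Q$, or
$$x'_i+y'_i\hat S_j\ge x_i+y_iS_u-K^6\eta\ge\kappa .$$
So the discrete strategy stays in $\mathbb D$, and $\hat G\ge G$. Lemma 2.1 bounds the contribution of the excluded events, and (4.3) completes the proof. □

We can now prove the main result.

**Theorem 5.1 (Rate of convergence)** *Let the interest rate be zero, and let $U$ be nondecreasing and concave with $U(0)=0$. For each $0<a\le\min(1,k/4)$ there are $C,c,\eta_0>0$ with the following property. If $\xi$ has finite support and satisfies (4.1), $\eta=\sqrt h+\Delta+\chi\le\eta_0$ and $n,R\ge1$, then the solution of (4.2) satisfies*
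$$\big|v^{h,n}(t,z)-v(t,z)\big|\le\eta\,e^{C\sqrt{\log(1/\eta)}}+Ce^{-c\log^2(n\wedge R)}\tag{5.3}$$
*for all $z\in\mathcal K_a$ and all $t\in\mathbb T_h$ with $t\le T-a$.*

*In particular, take $\xi=\pm1$, $\Delta=\sqrt h$ and $n=R=\lceil\exp(C_1\sqrt{\log(1/h)})\rceil$, with $C_1$ large enough. Then the error on this set is at most $h^{1/2-o(1)}$, and for a given initial state the computation takes $h^{-3-o(1)}$ operations.*

**Proof.** Apply Proposition 5.3 with $\kappa=k+\varepsilon$, and let $n,R\to\infty$. Together with (2.4), this gives
$$V^{k+2\varepsilon}(T-t,z)-C\eta\le v(t,z)\le V^k(T-t,z).\tag{5.4}$$
Now apply it with $\kappa=k$ and the given $n,R$. Using (2.4) and the monotonicity of $V^\kappa$,
$$|v^{h,n}-v|\le V^{k-2\varepsilon}-V^{k+2\varepsilon}+C\eta+Ce^{-c\log^2(n\wedge R)} .$$
Since $K(2\varepsilon)\le K$, Theorem 3.1 bounds the first difference by $2K^{26}\eta$. This proves (5.3). The last assertion follows from (5.3) and the count in Section 4.2. □

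**Remark 5.1** The proof also produces nearly optimal strategies. Run the scheme with cost $k+\varepsilon$, and apply Step 1 of Proposition 5.3 and (2.5) to its optimal feedback rule. The resulting strategy is admissible for the original problem, so it meets the solvency constraint exactly. Its loss in expected utility obeys a bound of the form (5.3).

**Corollary 5.1** *Let $(t,z),(t',z')\in[0,T-a]\times\mathcal K_a$ be at distance at most $\eta$, where $\eta$ is any small number. If the portfolios $(x,y)$ and $(x',y')$ are both in $\mathcal Q$ or both outside $\mathcal Q$, then*
$$|v(t,z)-v(t',z')|\le\eta\,e^{C\sqrt{\log(1/\eta)}}+|U(x^+)-U(x'^+)| .\tag{5.5}$$
*Suppose also that $U$ is continuous at $0$, and let $(t,z)\in[0,T)\times\mathcal S$. Then $v^{h,n}(t',z')\to v(t,z)$ as $h,\Delta,\chi\to0$, $n,R\to\infty$ and $(t',z')\to(t,z)$ with $t'\in\mathbb T_h$, provided that $(x',y')\in\mathcal Q$ when $(x,y)\in\mathcal Q$.*

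**Proof.** In (5.4), take $\xi=\pm1$ and $h=\Delta=(T-t)/m$, and let $m\to\infty$. Theorem 3.1 gives $v(t,z)=V^k(T-t,z)$ on $[0,T)\times\mathcal S$.

Let $K=K(\eta)$, $\varepsilon=K^8\eta$ and $\beta=(T-t')/(T-t)$. Given a plan from $z$ with horizon $T-t$ and cost $k$, use the Brownian motion $W'_{\beta u}=\sqrt\beta\,W_u$. Starting from $z'$, place the same targets at the times $\beta\tau_i$, with cost $k-\varepsilon$.

Suppose that the first plan succeeds and that $\Lambda\le K$. Then $|S'_{\beta u}-S_u|\le K^3\eta$. The saving $\varepsilon$ on each order covers this discrepancy and the difference between the initial portfolios. So after each order the second plan has the same shares and at least as much cash, and it is $(k-\varepsilon)$-solvent.

Before the first order, either both portfolios lie in $\mathcal Q$, or $x'+y'S'_{\beta u}\ge x+yS_u-K^5\eta\ge k-\varepsilon$. Hence $G'\ge G$ if an order is placed. If none is placed, both portfolios lie in $\mathcal Q$ and the gains are $x$ and $x'$. Thus
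$$V^k(T-t,z)\le V^{k-\varepsilon}(T-t',z')+C\eta+|U(x^+)-U(x'^+)| .$$
Theorem 3.1 and symmetry give (5.5).

For the last assertion, $z'$ eventually lies with $z$ in one set $\mathcal K_a$, and the two portfolios are both in $\mathcal Q$ or both outside it. Combine (5.3) and (5.5). □

## 6 Sharpness of the rate

The exponent $1/2$ in $h$ cannot be improved, however fine the other discretizations are. The utility function below also satisfies the assumptions of GLMT.

**Proposition 6.1** *Let $b=\sigma^2/2$ and $\xi=\pm1$. Let $U(w)=w$ for $w\le k$ and $U(w)=2\sqrt{kw}-k$ for $w\ge k$. There are $a,c>0$ such that, for all small $h=T/m$, all $\Delta\le h$ and all $n,R\ge1/h$,*
$$\sup_{z\in\mathcal K_a}|v^{h,n}(0,z)-v(0,z)|\ge c\sqrt h .$$

**Proof.** Take $x=-k$, $y=1/(4\lambda)$ and
$$s_j=(2k/y)e^{j\sigma\sqrt h},\qquad L_j=x+ys_j-k=2k(e^{j\sigma\sqrt h}-1).$$
Since $\mu=0$, the index $j$ performs a simple symmetric random walk. Let $J=2\lfloor\beta\sqrt m\rfloor$, where $\beta\in(0,1/4]$ is a constant so small that $L_J\le k/2$.

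**Step 1.** We show that, for $\beta$ small enough,
$$\mathcal Hv^{h,n-1}(t,x,y,s_j)\le L_j,\qquad 0\le j\le J,\quad t<T.\tag{6.1}$$
Let an order lead to a solvent portfolio $(x',y')$. By (2.1) and $f(y)\le8y/7$,
$$x'+y's_j\le x+s_jf(y)-k\le L_j+(2k+L_j)/7<k .$$
So $(x',y')\in\mathcal Q$, which forces $0\le y'<y$. The function $q(y,\cdot)$ is concave on $[0,y]$, with slope $-3/4$ at $0$. Writing $w=y's_j$, we get
$$0\le x'\le L_j-\tfrac34w .$$

From this portfolio, a further solvent order requires $x'+\hat Sf(y')\ge k$. Without one, a gain larger than $x'$ requires $y'\hat S>k$. As $x'\le k/2$ and $f(y')\le2y'$, either event requires the price to rise by a factor of at least $k/(4w)$, and is impossible if $w=0$. This has probability at most $Cw^4$.

By Proposition 5.1, the value after the order is at most $x'+Cw^2$, with $C$ independent of $\beta$. Since $w\le4L_J/3$, we can fix $\beta$ so that $Cw\le3/4$. This proves (6.1).

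**Step 2.** For $\delta\ge0$ put $F_\delta(i,j)=v^{h,n}(ih,x-\delta,y,s_j)$. The scheme is nondecreasing in cash on $(-\infty,R]$, so $F_\delta\le F_0$, and (6.1) also holds at $x-\delta$. Closing the position at once gives $F_0(i,j)\ge L_j-2h$ for $0\le j\le J$, because leaving $[1/R,R]$ has probability $o(h)$.

For $l\in\{0,-1\}$, start the walk from $j$ at step $i$, and stop it when it reaches level $l$, level $J$ or step $m$. Let $\Phi_l(i,j)$ be the expected payoff, where the payoff is $0$ at level $l$ and $F_0$ otherwise. Level $0$ is solvent for the cash $x$, so
$$F_0\ge\Phi_{-1}.$$

The sequence $L_j$ is a submartingale along the walk, and $L_0=0$. Hence $\Phi_0(i,j)+2h\ge L_j$. For $\delta>0$, level $0$ is insolvent, so $F_\delta(i,0)=0$. Backward induction in (4.2), using (6.1), gives
$$F_\delta\le\Phi_0+2h\qquad\text{for }0\le j\le J,\ \delta>0 .$$

**Step 3.** From $J/2$, the walk reaches $0$ before $J$ with probability $1/2$, and its mean exit time is $J^2/4$. So it does so within $m/2$ steps with probability at least $1/4$.

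From $0$, it reaches $J$ before $-1$ with probability $1/(J+1)$. Given this event, the mean duration is $((J+1)^2-1)/3$. So it does so within $m/2$ steps with probability at least $1/(2(J+1))$.

Paths doing both contribute to $\Phi_{-1}$ and not to $\Phi_0$. Thus, for every $\delta>0$,
$$F_0(0,J/2)-F_\delta(0,J/2)\ge\frac{L_J-2h}{8(J+1)}-2h\ge c\sqrt h .$$
For small $h$ and $\delta$, the states $(x-\delta,y,s_{J/2})$ lie in a fixed set $\mathcal K_a$. By (5.5), $v(0,x-\delta,y,s_{J/2})\to v(0,x,y,s_{J/2})$ as $\delta\downarrow0$. Hence the supremum of the error is at least $c\sqrt h/2$. □
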